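# Backfitting Co-Clusterings Can Be Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive co-clustering approximates a matrix by a sum of small block-constant matrices, called stencils. It is fitted by backfitting: each stencil approximates the residual of the earlier ones. We ask how much this greedy order can cost, and show that the cost can be exponential even when every step is solved optimally. For every stencil size $k\ge2$ and every $L$, there is a matrix of rank at most six that is exactly a sum of $O(L^4)$ stencils, yet has relative error at least $2^{-\mathrm{poly}(L)}$ after $2^L$ steps. In contrast, jointly chosen stencils converge linearly. Every rank-$r$ matrix with entries in $[-1,1]$ is within entrywise error $\epsilon$ of a sum of $O(r\log(r/\epsilon))$ stencils of size $2\times2$, which is optimal for small $\epsilon$.

## 1 Introduction

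Suppose a matrix is the sum of a few co-clusterings. How many do we need if we find them one at a time?

Beutel, Ahmed and Smola [1] introduced sums of co-clusterings as a succinct alternative to matrix factorization. Their algorithm, ACCAMS, fits a co-clustering, subtracts it and repeats. They bound the error of one co-clustering through the singular values of the matrix, and remark that iterating the bound gives linear convergence once the clusterings are large enough. However, the second application of the bound concerns a different matrix, whose rank the algorithm may have increased.

### 1.1 Residuals that gain rank

While the residual has low rank, backfitting is fast. A single rectangle captures a fraction $\Omega(1/(r\log m\log n))$ of the squared norm of any $m\times n$ matrix of rank $r$ [12]. A slow example of moderate dimensions must therefore make the algorithm create rank.

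Our example does so as follows. A heavily repeated entry determines the next co-cluster, and light rows that resemble it are swept along. Each such step punches a hole in a low-rank background. Once the background is removed, the holes remain as a matching, which has full rank. Removing this matching produces another of twice the size.

### 1.2 Contributions

- We give an exponential lower bound for backfitting with optimal steps (Theorem 7). It holds for every stencil size and every tie-breaking rule, on matrices of rank at most six that have a short exact representation.
- We show that the best sum of stencils converges linearly at the fixed size $2\times2$, at a rate independent of the dimensions (Theorem 11). The core is an approximation of $xy$ to $b$ bits by $O(b)$ rectangles.

In particular, fix $k$ and consider matrices of rank at most six with entries in $[-1,1]$. The worst-case root mean square error of $t$ stencils is $e^{-\Theta(t)}$ if they are chosen jointly. It is at least $e^{-(\log t)^{O(1)}}$ if they are backfitted.

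**Outline.** Section 2 reviews earlier work. Section 3 proves the lower bound, and Section 4 the guarantee for jointly chosen stencils. These two sections are independent. Section 5 discusses limitations.

## 2 Related Work

**Greedy matrix decompositions.** Rectangles or sign patterns are subtracted one at a time in additive box clustering [14], the cut decomposition [6] and the semidiscrete decomposition [11]. For the last, the squared error contracts by $1-1/(mn)$ per step, a rate that depends polynomially on the dimensions. Exponential decay of greedy signed cut decompositions is observed empirically in [15].

**Matching pursuit.** Backfitting with optimal steps is matching pursuit over the dictionary of stencils. For general dictionaries, DeVore and Temlyakov [5] proved the rate $t^{-1/6}$ on the convex hull and gave a slowly converging two-term target. Klusowski and Siegel [10] obtained the sharp exponent. Those lower bounds design the dictionary, whereas ours must work with all stencils available at every step. Our construction is closer in spirit to Vattani's exponential example for $k$-means [18], which concerns the time needed to find a single clustering.

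**Sums of rectangles.** Multiplying binary expansions digit by digit approximates a bounded rank-$r$ matrix with $O(r\log^2(r/\epsilon))$ rectangles. Recursive interpolation [16] brings the exponent of the logarithm arbitrarily close to one. It enlarges the digits, however, so it does not give a linear bound at fixed stencil size. For Boolean matrices, $O(r\log r)$ rectangles suffice exactly [8]. Section 4 adapts the Chudnovskys' idea of multiplying by evaluation on curves [4] to the towers over $\mathbb Z$ found by Keller and Pagano [9] and, independently, Chenal [3].

## 3 Backfitting

### 3.1 Model

**Definition 1 (Exact Backfitting).** A $k\times k$ *stencil* is a matrix $S_{ij}=T_{c_i,d_j}$ with $T\in\mathbb R^{k\times k}$ and $c_i,d_j\in\{1,\dots,k\}$. *Exact backfitting* starts from $R_0=M$ and sets $R_t=R_{t-1}-S_t$, where $S_t$ is any stencil minimizing $\|R_{t-1}-S\|_F$.

We first study a simpler process. Give rows and columns positive weights $w$, and use the inner product $\langle R,R'\rangle=\sum w(x)w(y)R(x,y)R'(x,y)$. The *score* of a nonempty rectangle $Q=I\times J$ is $|\langle R,1_Q\rangle|/\|1_Q\|$.

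A *rectangle step* takes a best rectangle, meaning one of highest score, and subtracts from it the weighted mean of $R$ on it. The *margin* of the step is the lead of this score over that of every other rectangle. Scores are 1-Lipschitz in $R$, and the step on a given rectangle is an orthogonal projection.

A weighted matrix is *$(t,N)$-slow* if

- its weights are integers, with row total and column total at most $N$;
- its entries have absolute value at most $N$;
- its first $t$ rectangle steps have margin at least $1/N$.

Before each of these steps the residual has norm between $1/N$ and $N^2$.

**Lemma 2 (Best Rectangles).** *Let $I\times J$ be a best rectangle of $R\neq0$, with mean $\sigma$.*

*(a) A row belongs to $I$ if its mean on $J$, divided by $\sigma$, exceeds $1/2$. It does not belong to $I$ if this ratio is below $1/2$. The same holds for columns.*

*(b) If $R$ is block diagonal and one block has a strictly higher best score than the others, then $I\times J$ lies in that block.*

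*Proof.* Among multiples of rectangles, $\sigma1_{I\times J}$ is closest to $R$. Adding or deleting one row gives (a). For (b), let block $i$ have best score $\gamma_i$, and let $I_i,J_i$ be the parts of $I,J$ in it. By Cauchy–Schwarz,
$$|\langle R,1_{I\times J}\rangle|\le\sum_i\gamma_i\sqrt{w(I_i)w(J_i)}\le\max_i\gamma_i\,\sqrt{w(I)w(J)}.$$
Equality forces the rectangle into the best block. ∎

We use weights $w(x)=\omega(x)\Lambda^{-\ell(x)}$, where the integer $\ell(x)$ is the *level* of the row or column $x$. The level of an entry $(x,y)$ is $\ell(x)+\ell(y)$. Low levels are heavy.

**Lemma 3 (Pivots).** *Let the entries of $R$ converge as $\Lambda\to\infty$. Suppose that all entries of level below $\lambda$ vanish, and that the nonzero entries of level $\lambda$ lie in distinct rows and columns. Suppose one of them, the pivot $(x,y)$, has a positive and strictly largest limit of $\omega(x)\omega(y)R(x,y)^2$.*

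*Then the best squared score has order $\Lambda^{-\lambda}$. For large $\Lambda$, a best rectangle contains row $x'$ if $\lim R(x',y)/R(x,y)>1/2$, and omits it if this limit is below $1/2$. The same holds for columns.*

*Proof.* Let $\lambda'$ be the least level of an entry of a rectangle. The rectangle has weight of order $\Lambda^{-\lambda'}$ and weighted sum $O(\Lambda^{-\max(\lambda,\lambda')})$. So its squared score is $o(\Lambda^{-\lambda})$ unless $\lambda'=\lambda$.

If $\lambda'=\lambda$, then $\Lambda^\lambda$ times its squared score tends to the squared score, with weights $\omega$, of the subrectangle formed by its rows and columns of least level. Apply Lemma 2(b) to the matrix of limiting entries of level $\lambda$. It shows that for a best rectangle this subrectangle is $\{(x,y)\}$. The mean of the rectangle is then $R(x,y)+o(1)$, and the mean of row $x'$ on its columns is $R(x',y)+o(1)$. Lemma 2(a) finishes the proof. ∎

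### 3.2 A Residual that Doubles

A *fan* of size $H$ is a matrix $\sum_{\rho=1}^Hc_\rho1_{I_\rho\times\{y_\rho\}}$ with distinct columns $y_\rho$ and nonzero integers $c_\rho$, or the transpose of such a matrix.

**Lemma 4 (Doubling).** *For every $L\ge2$ there is a $(2^L+1,\,2^{O(L^4)})$-slow matrix $M_0$ that is a sum of three fans of size $H=O(L^2)$.*

*Proof.* We prescribe a schedule of steps and then add rows and columns that enforce it.

**Main rows and columns.** For $0\le p\le L$, let $Y_p$ be a class of columns indexed by the binary strings of length $p$. Let $A_p$ and $B_p$ be classes of rows indexed by the strings of length $p+1$ that end in 0 and 1 respectively. Give $A_p$ and $Y_p$ *height* $2p$, and give $B_p$ height $2p+1$. A *block* is the product of a row class and a column class, and its height is the sum of theirs.

On a block $X\times Y$ whose column strings are no longer than its row strings, put
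$$E[X,Y](x,y)=\mathbf 1\{y\text{ is a prefix of }x\},\qquad K[X,Y](x,y)=1-\#\{i\le|y|:x_i\ne y_i\}.$$
Both matrices vanish off the block. Within the block, $K$ equals 1 where $E$ does and is nonpositive elsewhere. It is a signed sum of at most $2L+1$ rectangles.

**Schedule.** There are stages $h=0,\dots,4L-1$. The submatrix on the main rows and columns will equal $3(D_h+F_h)$ when stage $h$ begins, and $3(D_{h+1}+F_h)$ when it ends. In the table, $Y^0_{p+1}$ denotes the columns of $Y_{p+1}$ that end in 0.

| $h$ | $D_h$ | $F_h$ |
|---|---|---|
| $4p$ | $-E[A_p,Y_p]-E[B_p,Y_p]$ | $1_{B_p\times Y_p}-K[A_p,Y_{p+1}]$ |
| $4p+1$ | $-E[B_p,Y_p]+E[A_p,Y_{p+1}]$ | $-K[B_p,Y_{p+1}]$ |
| $4p+2$ | $E[A_p,Y_{p+1}]+E[B_p,Y_{p+1}]$ | $K[A_{p+1},Y_{p+1}]+K[B_{p+1},Y_{p+1}]$ |
| $4p+3$ | $E[B_p,Y_{p+1}]-E[A_{p+1}\cup B_{p+1},Y^0_{p+1}]$ | $F_{4p+2}$ |

The first term of $D_h$ is a matching in a block of height $h$. Every other term of $D_h$ and $F_h$ has greater height.

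The main submatrix starts at zero. So before stage 0 we must subtract $-3(D_0+F_0)$, and before stage $h\ge1$ we must subtract $3(F_{h-1}-F_h)$. Write the matrix to be subtracted before stage $h$ as a sum of $O(L)$ *instructions* $c_\rho1_{I_\rho\times J_\rho}$, each with $c_\rho=\pm1$ and each inside one block of height at least $h$. Number all instructions in order of execution as $\rho=1,\dots,H$. Then $H=O(L^2)$.

**Weights and handles.** Let $P=2H+2$. The level of a main row or column is $P$ times its height. Within each row class, let $\omega$ take the values $1,2,3,\dots$. Everywhere else let $\omega=1$.

For an instruction $\rho$ executed just before stage $h$, put $t_\rho=(h-1)P+\rho$. The level $\lambda_\rho$ of $I_\rho\times J_\rho$ is a multiple of $P$, and $\lambda_\rho\ge hP\ge t_\rho+2$. Add a *handle* row $x_\rho$ and a handle column $y_\rho$ with
$$\ell(x_\rho)=\ell(I_\rho)-1,\qquad \ell(y_\rho)=t_\rho-\ell(x_\rho).$$
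The *corner* $(x_\rho,y_\rho)$ has level $t_\rho$. The two *arms* $I_\rho\times\{y_\rho\}$ and $\{x_\rho\}\times J_\rho$ have greater level.

Let $V_\rho$ be the scheduled main submatrix just before instruction $\rho$, and put
$$\epsilon_\rho=\Lambda^{t_\rho}\sum_{(x,y)\in I_\rho\times J_\rho}w(x)w(y)\bigl(c_\rho-V_\rho(x,y)\bigr).$$
This is $\Lambda^{t_\rho-\lambda_\rho}$ times an integer of size $2^{O(L)}$ that does not depend on $\Lambda$. Define $M_0$ to be $c_\rho$ on the arms of $\rho$, $c_\rho+\epsilon_\rho$ at its corner, and zero elsewhere.

We now show by induction that rectangle steps follow the schedule for large $\Lambda$. Executed instructions leave isolated entries at their corners. We set these aside and return to them below.

**Instruction steps.** When instruction $\rho$ is due, its corner is the only nonzero entry of level at most $t_\rho$. Lemma 3 selects $(I_\rho\cup\{x_\rho\})\times(J_\rho\cup\{y_\rho\})$. By the choice of $\epsilon_\rho$, the mean there is exactly $c_\rho$. The step therefore executes the instruction, clears both arms and leaves $\epsilon_\rho$ at the corner.

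**Stage steps.** During stage $h$, the nonzero entries of least level are the remaining entries of the first matching in $D_h$. Their rows have distinct values of $\omega$, so they become pivots one at a time. Pivots equal $\pm3$ and arms equal $\pm1$, so no handle joins these rectangles. For a string $u$ of length $p$, Lemma 3 gives the following.

- In stage $4p$, the pivot $(u0,u)$ selects $\{u0\}\times\{u,u0\}$. No row of $B_p$ joins, because the term $1_{B_p\times Y_p}$ makes its entry in column $u$ nonnegative.
- In stage $4p+1$, the pivot $(u1,u)$ selects $\{u1\}\times\{u,u1\}$.
- In stages $4p+2$ and $4p+3$, the pivot $(v,v)$ selects $\{v,v0,v1\}\times\{v\}$, where $v=u0$ and $v=u1$ respectively.

The residual is constant on each selected rectangle. The rectangles of one stage share no row or column. Subtracting their values turns $D_h$ into $D_{h+1}$. In total the stages take $4(2^L-1)\ge2^L+1$ steps.

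**Leftover corners.** A nonzero leftover $\epsilon_\rho$ is alone in its row and column. Its squared score has order $\Lambda^{-(2\lambda_\rho-t_\rho)}$, and $2\lambda_\rho-t_\rho\equiv-\rho\pmod P$. The levels of scheduled pivots are congruent to one of $0,\dots,H$. Hence the leftovers have orders that differ from each other and from that of the next scheduled step. By Lemma 2(b), each step is either the scheduled one or the deletion of a single leftover, and the best rectangle is unique.

**Size of $\Lambda$.** There are $2^{O(L)}$ rows and columns. Along the run, all weights and entries are Laurent polynomials in $\Lambda$ with exponents $O(L^3)$ and integer coefficients of total size $2^{O(L)}$. After squaring and clearing denominators, a comparison of two scores is the sign of a Laurent polynomial of the same kind. By Cauchy's root bound, all these signs have reached their limits at some integer $\Lambda=2^{O(L)}$.

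Fix such a $\Lambda$, and rescale so that all weights and entries along the run are integers. Squared scores are then ratios of integers of size $2^{O(L^4)}$, so the margins are at least $2^{-O(L^4)}$. The column arms, the row arms and the corners form the three fans. ∎

### 3.3 Reducing the Rank

Next we let the algorithm carve each fan out of a matrix of rank two.

**Lemma 5 (Rank Six).** *For every $L\ge2$ there is a $(2^L+1,\,2^{L^{O(1)}})$-slow matrix $M_1$ of rank at most six that is a linear combination of $O(L^4)$ rectangles.*

*Proof.* Let the matrix $M_0$ of Lemma 4 be $(2^L+1,N)$-slow, with $H\le N=2^{O(L^4)}$. Put $\Theta=N^{C_1}$ for a large constant $C_1$. The integers $i+12Hi^2$ with $1\le i\le6H$ have distinct positive differences. Split them into six increasing sequences of length $H$, two for each fan.

Consider a fan $\sum_\rho c_\rho1_{I_\rho\times\{y_\rho\}}$ with sequences $(e_\rho)$ and $(f_\rho)$. Add new rows $z_1,\dots,z_H$ of a weight $W$ chosen below, and replace the fan by
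$$\sum_{\pi,\rho}c_\pi\Bigl(\Theta^{e_\pi-e_\rho}\,1_{(I_\pi\cup\{z_\pi\})\times\{y_\rho\}}-\Theta^{f_\rho-f_\pi}\,1_{\{z_\pi\}\times\{y_\rho\}}\Bigr).$$
This is a difference of two matrices of rank one. A transposed fan receives new columns instead. The sum $M_1$ of the three replacements has rank at most six and uses $6H^2$ rectangles.

The terms with $\pi=\rho$ add up to the fan. Every other term equals $c_\pi(\Theta^{e_\pi-e_\rho}-\Theta^{f_\rho-f_\pi})1_Q$, up to entries of size at most $N/\Theta$ on $I_\pi\times\{y_\rho\}$. Here $Q=(I_\pi\cup\{z_\pi\})\times\{y_\rho\}$ if $\pi>\rho$, and $Q=\{z_\pi\}\times\{y_\rho\}$ if $\pi<\rho$. The positive exponents are all distinct, so after sorting,
$$M_1=M_0+\sum_ja_j1_{Q_j}+\Delta,\qquad |a_j|\ge\frac\Theta2,\qquad |a_{j+1}|\le\frac{2N}{\Theta}|a_j|,\qquad\|\Delta\|\le\frac{N^{O(1)}}\Theta .$$
Each $Q_j$ has exactly one entry in a new row or column, and these entries are distinct. Put $W=\lceil\Theta^2a_1^2\rceil$.

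We claim that step $j$ selects $Q_j$ and removes its term, while increasing $\|\Delta\|$ by at most $N^2/\Theta$. By symmetry, assume that $Q_j$ lies in a column $y$ and contains the new row $z$. By induction the residual is $a_j1_{Q_j}+R'$, where
$$\max|R'|\le|a_j|/10,\qquad\|R'\|\le|a_j|\sqrt W/20.$$
A best rectangle $Q$ with mean $\sigma$ therefore satisfies
$$\|\sigma1_Q-a_j1_{Q_j}\|\le2\|R'\|\le|a_j|\sqrt W/10.$$
In row $z$ these two matrices thus differ entrywise by at most $|a_j|/10$. It follows that $y$ is the only column of $Q$ and that $|\sigma-a_j|\le|a_j|/10$. Lemma 2(a) now gives $Q=Q_j$.

The step annihilates $a_j1_{Q_j}$ and does not increase the norm of $\Delta$. The remaining part $M_0+\sum_{i>j}a_i1_{Q_i}$ vanishes at $(z,y)$, so the step moves it by at most $N^2|a_j|/\sqrt W\le N^2/\Theta$. This proves the claim.

There are fewer than $3H^2$ such steps. Each multiplies the common denominator of the entries by $2^{L^{O(1)}}$ at most. Their margins are positive, and hence at least $2^{-L^{O(1)}}$.

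Afterwards the residual is within $N^{O(1)}/\Theta$ of $M_0$ padded with zeros. For the residuals of $M_0$, a rectangle that contains a new row or column has score at most $N^3/\sqrt W$. Since scores are 1-Lipschitz and steps are projections, the next $2^L+1$ steps choose the same rectangles as for $M_0$, with margin at least $1/(4N)$. ∎

### 3.4 From Rectangles to Stencils

Let $q=k-1$ and let $Z$ be a large integer. The *lift* $\hat R$ of a weighted matrix $R$ has rows $(x,\alpha)$ of weight $w(x)Z^{2\alpha}$ in layers $\alpha=1,\dots,q$. It also has one *ground* row of weight $Z^{2k}$, which forms layer $k$. Columns are lifted in the same way. The ground row and column are zero, and
$$\hat R\bigl((x,\alpha),(y,\beta)\bigr)=Z^{-\alpha-\beta}R(x,y).$$
We regard $\hat R$ as an ordinary matrix by repeating each row and column according to its weight. Lifting is linear, preserves rank and multiplies norms by $q$. The lift of a multiple of a rectangle is a $k\times k$ stencil.

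**Lemma 6 (Lifting).** *Let $M_1$ be $(t,N)$-slow with $t\le N$, and let $Z=(kN)^{C_2}$ for a large constant $C_2$. After any $j\le t$ steps of exact backfitting on $\hat M_1$, the residual is within $1/(10k^2N)$ of the lift of the residual of $M_1$ after $j$ rectangle steps.*

*Proof.* First, an optimal stencil agrees on identical rows. Suppose two such rows lie in clusters $a$ and $b$. Each row is in a nearest cluster, so moving one of them from $a$ to $b$ preserves optimality. The template row $T_{b\cdot}$ therefore gives the cell means both before and after the move. Hence it equals the means of the moved row on the column clusters. By symmetry so does $T_{a\cdot}$. The same argument applies to columns. We may thus assume that clusters never split a weighted row or column.

Suppose the current residual is $\hat R+\Delta$, where $R$ is the corresponding rectangle residual and $\|\Delta\|\le1/(10k^2N)$. Let $I\times J$ be the best rectangle of $R$, with score $\gamma\ge1/N$ and mean $\sigma$.

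For given clusters with normalized indicators $f_a$ and $g_b$, the best stencil is the orthogonal projection onto the span of the $f_a\otimes g_b$. Exact backfitting chooses clusters that maximize the Euclidean norm of the array $\langle\hat R+\Delta,f_a\otimes g_b\rangle$.

Call the part of a cluster in the highest layer it meets its *head*, and let $f_a',g_b'$ be the normalized indicators of the heads. Then $\|f_a-f_a'\|$ and $\|g_b-g'_b\|$ are $O(\sqrt N/Z)$. So each entry of the array is within $1/(5k^2N)$ of $\langle\hat R,f_a'\otimes g_b'\rangle$. This number is zero if either head is the ground. Otherwise its absolute value is the score of a rectangle of $R$. At most $q$ row heads and $q$ column heads are not the ground.

If the heads are the sets $I\times\{\alpha\}$ and $J\times\{\beta\}$ and the ground, the array $\langle\hat R,f_a'\otimes g_b'\rangle$ has norm $q\gamma$. Otherwise its norm is at most
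$$\sqrt{(q^2-1)\gamma^2+(\gamma-1/N)^2}\le q\gamma-\frac1{2qN}.$$
Passing to the true array changes each norm by at most $1/(5kN)$. Hence every optimal stencil has the former heads.

The projection of $\hat R$ for these clusters is within $(kN)^{O(1)}/Z$ of
$$\sum_{a,b}\langle\hat R,f_a'\otimes g_b'\rangle\, f_a'\otimes g_b',$$
which is the lift of $\sigma1_{I\times J}$. The complementary projection does not increase $\|\Delta\|$. So the error grows by at most $(kN)^{O(1)}/Z$ per step, and there are at most $N$ steps. ∎

### 3.5 The Lower Bound

**Theorem 7 (Backfitting Is Slow).** *There is an absolute constant $C$ with the following property. For all $k,L\ge2$ there is a nonzero matrix $M$ of rank at most six, with at most $(k2^{L^C})^{Ck}$ rows and columns, that is exactly a sum of at most $CL^4$ stencils of size $k\times k$. Every run of exact backfitting on $M$ with $k\times k$ stencils satisfies*
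$$\|R_t\|_F\ge2^{-L^C}\|M\|_F\qquad\text{for all }t\le2^L.$$

*Proof.* The matrix $M_1$ of Lemma 5 is $(2^L+1,N)$-slow for some $N=2^{L^{O(1)}}$, and we may take $N>2^L$. Let $M=\hat M_1$. It has the stated rank and representation, and at most $2NZ^{2k}$ rows and columns. Its norm is at most $qN^2$. By Lemma 6, $\|R_t\|_F\ge q/(2N)$ for $t\le2^L$. ∎

Thus no stencil size guarantees relative error $\epsilon$ within a number of steps polynomial in the rank, $\log(mn)$ and $\log(1/\epsilon)$. For fixed $k$, rescaling $M$ to have largest absolute entry 1 gives the root mean square bound of Section 1.2.

## 4 Joint Approximation

We now show that a better choice of stencils always exists. The task is to approximate the function $xy$ on $[-1,1]^2$ by few rectangles, meaning products of arbitrary subsets. We find a large set of algebraic numbers whose products need few rectangles, and then use that set to fill an interval.

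### 4.1 Tools

We use three known results.

**Towers** [9, Theorem 1.1]. There is a regular projective arithmetic surface $\mathcal X$ over $\mathbb Z$ with a section $P$, and a tower of finite étale Galois covers $\mathcal X_n\to\mathcal X$ of degree $2^n$. Each $\mathcal X_n$ is regular and projective, with smooth geometrically connected generic fibre $X_n$. The preimage of $P$ consists of $2^n$ disjoint sections. In the construction of [9], the generic fibre $X$ of $\mathcal X$ has genus $g_0\ge2$.

**Heights** (Bost; see the appendix of [7]). The stable Faltings height of an abelian variety of dimension $g$ is at least $-Cg$, for an absolute constant $C$.

**Cube sections** [17]. Every section of a cube $[-\frac12,\frac12]^N$ by a linear subspace has volume at least 1.

We fix the tower. In this section $C$ and $c$ denote positive constants independent of $n$. Write $d=2^n$, so that $X_n$ has genus $g=d(g_0-1)+1$.

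### 4.2 Exact Products

**Lemma 8 (Products).** *There are constants $e,H$ such that for every $d=2^n$ the following holds. There is a number field $K$ of degree $ed$ and a set $B\subset\mathcal O_K$ with $|B|\ge2^d$, such that all conjugates of elements of $B$ have real and imaginary parts in $[-H,H]$. Moreover, the function $\beta\beta'$ on $B\times B$ is a $K$-linear combination of $O(d)$ rectangles.*

*Proof.* **A lattice of differentials.** Let $\Gamma=H^0(\mathcal X_n,\omega_{\mathcal X_n/\mathbb Z})$, with norm $\|\eta\|^2=\int_{X_n(\mathbb C)}|\eta\wedge\bar\eta|$. Since $\mathcal X_n$ is regular and has a section, $\mathrm{Pic}^0_{\mathcal X_n/\mathbb Z}$ is the identity component of the Néron model of the Jacobian [2, §9.5, Theorem 4]. By duality, $\Gamma$ is its lattice of invariant differentials. The Faltings height over $\mathbb Q$ therefore equals $-\log\operatorname{covol}\Gamma+O(g)$. It is at least the stable height, so
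$$\operatorname{covol}\Gamma\le C^g.$$

**Integer coordinates.** The section $P$ lies in the smooth locus, and the completion of $\mathcal X$ along it is $\operatorname{Spf}\mathbb Z[[z]]$. By étaleness, $z$ is also a formal parameter along each of the $d$ sections above $P$. Along the $i$-th section, $\eta\in\Gamma$ has an expansion $\sum_ja_{ij}(\eta)z^j\,dz$ with integer coefficients.

Let $m=4g_0-3$. Since $md>4g-4$, the coefficients with $j<m$ determine any regular differential, and likewise any regular quadratic differential.

**An evaluation point.** The Galois group $G$ of the tower is a pro-2 quotient of the geometric fundamental group of $X$, and so is finitely generated. Its Frattini quotient is therefore finite and factors through some level $n_0$.

Apply Hilbert irreducibility to a composite $X_{n_0}\to X\to\mathbb P^1$. This gives a closed point of $X$ with only one point above it in $X_{n_0}$. Its decomposition group surjects onto the Frattini quotient, so it equals $G$. Let $F$ be its residue field and $e=[F:\mathbb Q]$. For every $n$, the fibre in $X_n$ is then a single point, with residue field $K$ of degree $ed$.

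By properness these points extend to an $\mathcal O_F$-point of $\mathcal X$ and an $\mathcal O_K$-point of $\mathcal X_n$. Identify the pullback of $\omega_{\mathcal X/\mathbb Z}$ to $\mathcal O_F$ with an ideal, once and for all. Since $\omega_{\mathcal X_n/\mathbb Z}$ is the pullback of $\omega_{\mathcal X/\mathbb Z}$, evaluation gives an additive map $\phi:\Gamma\to\mathcal O_K$.

The product $\phi(\eta)\phi(\eta')$ is a linear function of the quadratic differential $\eta\eta'$, and hence of its first $m$ coefficients at the $d$ sections. Thus there are $\kappa_{ijj'}\in K$ with
$$\phi(\eta)\phi(\eta')=\sum_{i=1}^d\sum_{j,j'<m}\kappa_{ijj'}\,a_{ij}(\eta)\,a_{ij'}(\eta').\tag{1}$$

**Counting.** Fix small discs in $X(\mathbb C)$ around $P$ and around the $e$ complex points of the evaluation point. Each lifts to $d$ disjoint discs in $X_n(\mathbb C)$. Cauchy's estimates on these discs give, for all $\eta\in\Gamma\otimes\mathbb R$,
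$$\sum_{i\le d,\ j<m}|a_{ij}(\eta)|^2+\sum_{\tau:K\to\mathbb C}|\tau\phi(\eta)|^2\le C\|\eta\|^2 .$$
The coordinates $a_{ij}$, $\operatorname{Re}\tau\phi$ and $\operatorname{Im}\tau\phi$ therefore embed $\Gamma$ as a lattice of rank $g$ and covolume at most $C^g$.

The span of this lattice meets the centred cube of side $H$ in volume at least $H^g$. By averaging, some translate of this section contains at least $(H/C)^g$ lattice points. Subtracting one of them gives a set $U\subset\Gamma$ of that size, with all coordinates in $[-H,H]$.

Elements of $\ker\phi$ vanish on a divisor of degree $ed$. By Clifford's theorem, $\ker\phi$ has rank at most $g-d/2$. Each fibre of $\phi$ is determined by that many of the integer coordinates $a_{ij}$, so it contains at most $(3H)^{g-d/2}$ points of $U$. Hence $B=\phi(U)$ has at least $H^{d/2}(3C)^{-g}$ elements. Since $g\le g_0d$, this is at least $2^d$ for a large constant $H$.

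Choose a preimage in $U$ for each element of $B$. Each of the $dm^2$ terms of (1) is then a multiple of a product of two integer-valued functions bounded by $H$. It is therefore a combination of at most $(2H)^2$ rectangles. ∎

### 4.3 Filling an Interval

The set $B$ might cluster under a given embedding. It cannot do so under all of them.

**Lemma 9 (Spreading).** *Let $\theta=1/(3H)$ and $\delta=\theta^{ed}$. There are a constant $\alpha>0$, an embedding $\tau:K\to\mathbb C$ and a probability measure $\nu$ on $\theta\,\tau(B)$ that gives every disc of radius $\rho\ge\delta$ mass at most $C\rho^\alpha$.*

*Proof.* All the sets $\theta\,\tau(B)$ lie in one half-open square of diameter 1. Consider its dyadic subsquares $Q$ of diameter $|Q|\ge\delta$. Choose $\alpha\in(0,1]$ with $\theta^{-2e\alpha}<2$.

Suppose that for every $\tau$, the set $\theta\,\tau(B)$ has a disjoint cover by such squares with $\sum|Q|^\alpha<\theta^\alpha$. All these squares have diameter below $\theta$. Order the $ed$ embeddings. For $\beta\in B$, list the squares that contain the points $\theta\,\tau(\beta)$, and stop as soon as the product of their diameters is below $\delta$. This happens by the last embedding, and the product is then at least $\delta^2$.

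For distinct $\beta,\beta'$ the norm of $\beta-\beta'$ is a nonzero integer, so
$$\prod_\tau|\theta\,\tau(\beta-\beta')|\ge\delta.$$
Every factor is at most 1, so $\beta$ and $\beta'$ have different lists. By the stopping rule, no list is a prefix of another. Kraft's inequality gives $|B|\,\delta^{2\alpha}\le1$, which contradicts $|B|\ge2^d$.

Hence for some $\tau$, every cover has $\sum|Q|^\alpha\ge\theta^\alpha$. As in Frostman's lemma, max-flow min-cut on the tree of squares gives a measure on $\theta\,\tau(B)$ of total mass at least $\theta^\alpha$ that gives each $Q$ mass at most $|Q|^\alpha$. Normalizing it yields $\nu$. ∎

The next step uses Fourier averaging of the kind familiar from projection theorems [13].

**Lemma 10 (Filling).** *There are a constant $u$ and numbers $\mu_1,\dots,\mu_{2u}\in\mathbb C$ such that every $x\in[-1,1]$ is within $C\sqrt\delta$ of a sum $\sum_i\mu_i\tau(\beta_i)$ with all $\beta_i\in B$.*

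*Proof.* Let $u=\lceil4/\alpha\rceil$, and let $\lambda_1,\dots,\lambda_u,\zeta$ be independent standard Gaussians in $\mathbb C=\mathbb R^2$. Draw $b_i,b_i'$ independently from $\nu$, and put $Y=\sum_i\lambda_i(b_i-b_i')$. Given $\lambda$, the characteristic function $\psi$ of $Y$ is nonnegative. By Lemma 9,
$$\mathbb E_\lambda\psi(\xi)=\Bigl(\mathbb E\,e^{-|\xi|^2|b_1-b_1'|^2/2}\Bigr)^u\le C\min\bigl(1,\ |\xi|^{-4}+\delta^4\bigr).$$

Let $f$ be the density of $Y+\delta\zeta$ given $\lambda$. Its Lipschitz constant is at most $\int|\xi|\,\psi(\xi)\,e^{-\delta^2|\xi|^2/2}\,d\xi$, which has expectation at most $C$. By Markov's inequality we can fix $\lambda$ so that both this integral and $\sum|\lambda_i|$ are at most $C$.

The density $f$ is largest at 0, since its Fourier transform is nonnegative. At least half of its mass lies in a disc of radius $C$. So $f(0)\ge c$, and by the Lipschitz bound $f\ge c/2$ on an interval $[-c',c']$.

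On the other hand, a point $x$ at distance $D$ from the support of $Y$ has $f(x)\le\delta^{-2}e^{-D^2/(2\delta^2)}$. Thus $D\le C\sqrt\delta$ throughout $[-c',c']$. Take the $\mu_i$ to be the numbers $\pm\theta\lambda_i/c'$. ∎

### 4.4 Approximation Guarantees

**Theorem 11 (Linear Convergence).** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$, every matrix of rank $r\ge1$ with entries in $[-1,1]$ is within entrywise error $\epsilon$ of a sum of at most $Cr\log(r/\epsilon)$ stencils of size $2\times2$. Conversely, some matrix of rank at most $r$ with entries in $[-1,1]$ requires at least $r\log(1/(3\epsilon))/\log k$ stencils of size $k\times k$.*

*Proof.* For each $x\in[-1,1]$, fix an approximation $\tilde x=\sum_i\mu_i\tau(\beta_i(x))$ from Lemma 10. Then
$$\tilde x\tilde y=\sum_{i,j}\mu_i\mu_j\,\tau\bigl(\beta_i(x)\beta_j(y)\bigr).$$
By Lemma 8, this is a complex linear combination of $O(d)$ rectangles in $[-1,1]^2$. Its real part is within $C\sqrt\delta\le Ce^{-cd}$ of $xy$. Since $d$ can be any power of two, $O(\log(r/\epsilon))$ rectangles approximate $xy$ to within $\epsilon/r$. A multiple of a rectangle is a $2\times2$ stencil.

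Given $M$, choose an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, every column of $M$ is a combination of the $r$ chosen columns with coefficients in $[-1,1]$. So $M=\sum_{\rho\le r}u_\rho v_\rho^\top$, with all entries of $u_\rho$ and $v_\rho$ in $[-1,1]$. Approximating each term to within $\epsilon/r$ proves the upper bound.

For the converse, index the rows by a maximal $3\epsilon$-separated subset of the unit ball of $\mathbb R^r$. It has at least $(3\epsilon)^{-r}$ points. Index the columns by the normalized differences of these points, and let the entries be inner products. Any two rows differ by at least $3\epsilon$ in some column, so they cannot share all their cluster labels. Hence $s$ stencils can suffice only if $k^s\ge(3\epsilon)^{-r}$. ∎

The same count shows that the root mean square error cannot decay faster than exponentially. Applying it at rank one with $\epsilon=k^{-s}/6$ gives a matrix with $k^{O(s)}$ entries, one of which has error above $\epsilon$.

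## 5 Discussion

We showed that sums of stencils converge linearly on matrices of bounded rank, already at size $2\times2$, while backfitting can need exponentially more stencils at any size. A perfect co-clustering routine does not remove the gap, because the optimal steps themselves create the high-rank residual.

Theorem 7 concerns a single pass with exact steps. It does not cover the $k$-means heuristic that ACCAMS uses for each step, or variants that revisit earlier stencils. Its matrices have very uneven multiplicities, so it makes no prediction for typical rating data. Theorem 11 is an existence result with a very large constant, and we give no efficient algorithm for it.

The exact worst-case rate of backfitting remains open. Each term $u_\rho v_\rho^\top$ in the proof of Theorem 11 is an average of rank-one sign matrices, which are stencils. So [5] bounds the root mean square error of exact backfitting by $r\,t^{-1/6}$, while our lower bound is $e^{-(\log t)^{O(1)}}$. We do not know whether a polynomial lower bound holds, or whether Theorem 7 extends to rank one.
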